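# SHARP ASYMPTOTICS FOR m-DEPENDENT IMPORTANCE SAMPLING OF LIGHT-TAILED I.I.D. SUMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $P_n$ be the probability that the average of $n$ i.i.d. variables crosses a fixed threshold above its mean. Sadowsky and Bucklew (1989) showed that exponential twisting is the only asymptotically efficient i.i.d. scheme for simulating $P_n$. Its relative variance is of order $\sqrt n$. We study the same design problem over all *$m$-dependent* simulation distributions, which may be nonstationary and may change with $n$. We assume that the twisting parameter is interior to the domain of the moment generating function.

Twisting remains the only efficient stationary finitely dependent process. If $m/\log n\to\infty$ and $m/n\to0$, the smallest relative variance of an $m$-dependent scheme is asymptotic to
$$\sqrt{\frac{n}{2\pi m}\log\frac nm},$$
whatever the distribution and the threshold. For nonlattice summands and $1\le m=o(\log n)$, twisting is optimal to first order if and only if the twisted characteristic function has no real zero. The asymptotic formula has a counterpart for nonlattice vector sums and cones with a strictly dominating vertex.

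## 1. INTRODUCTION

An importance sampling scheme for a rare probability $P_n$ is judged by the number $L_n$ of runs it needs for a given relative precision. This number is proportional to the relative variance of one run. The scheme is *asymptotically efficient* if $\log L_n=o(n)$. A zero variance scheme always exists, so an optimality theorem must refer to a class of candidate distributions. Its strength depends on the size of the class and on how finely it measures $L_n$.

For threshold crossings of i.i.d. sums, Sadowsky and Bucklew (1989, Theorem 3) proved that the twisted distribution is the only efficient i.i.d. candidate. Bucklew, Ney and Sadowsky (1990) extended this to Markov chains, and Sadowsky (1993) to higher moments. Chan and Lai (2007) showed, for more general events, that i.i.d. sampling cannot improve on the order $\sqrt n$. Guyader and Touchette (2020) characterized efficiency for general changes of measure satisfying a joint large deviation principle. Their criterion is on the exponential scale and does not distinguish between polynomial costs.

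Less restricted schemes can do better than $\sqrt n$. Blanchet, Leder and Glynn (2009) obtain bounded $L_n$ by letting the twist follow the running sum. Li, Reimann, Schorlepp and Stadler (2026) give related improvements for small Gaussian noise. These schemes couple the two ends of a run.

We determine how the cost depends on the *range* of this coupling. Our candidates are all distributions under which two parts of a run are independent once $m$ indices lie between them. The i.i.d. schemes have $m=0$. The class also contains every parallel generator in which each independent seed affects at most $m+1$ consecutive outputs. Under the light-tail assumptions of Section 3.1 we prove the following.

- The uniqueness theorem extends to all stationary finitely dependent processes (Theorem 1).
- The optimal relative variance is asymptotic to $\sqrt{(n/2\pi m)\log(n/m)}$ for $\log n\ll m\ll n$. The order $\sqrt n$ can be beaten exactly when $m/\log n\to\infty$, and $L_n$ can be kept bounded exactly when $m$ is of order $n$ (Theorem 2).
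- For nonlattice summands and $m\sim\lambda\log n$, the optimal constant in front of $\sqrt n$ is given by an extremal problem for trigonometric polynomials, for all but countably many $\lambda>0$. The same is true for $1\le m=o(\log n)$ (Theorem 3). In the numerical example of Sadowsky and Bucklew, $m=1$ already saves about 24% of the runs asymptotically.

The lower bounds rest on an inequality for the characteristic function of an $m$-dependent sum (Lemma 1). Classical estimates such as that of Rhee (1986) hold near the origin, whereas we need high frequencies as well.

The upper bounds steer the sum modulo a period. Fixing a residue through telescoping local terms is a known device, used for parity by Babai (1987) and for approximate block sampling of periodic Hamming slices by Kane, Ostuni and Wu (2024, Section 6.2). To reach the exact constant we combine it with a splitting in the manner of Nummelin (1978), modified so that regenerations are never far apart.

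## 2. IMPORTANCE SAMPLING BACKGROUND

Let $\pi$ be the conditional distribution of $(X_1,\dots,X_n)$ given the rare event. For a simulation distribution $R$ with $\pi\ll R$, put $w=d\pi/dR$. One run of the importance sampling estimator returns $P_nw$. Its relative variance is $V(R)-1$, where
$$V(R)=E_R[w^2]=E_\pi[w].$$
Relative precision $\varepsilon_0$ therefore takes $(V(R)-1)/\varepsilon_0^2$ runs. We set $V(R)=\infty$ if $\pi\not\ll R$.

We use two elementary lower bounds. By the Cauchy–Schwarz inequality, every bounded real $F$ satisfies
$$(E_\pi F)^2\le V(R)\,E_R[F^2].\tag{1}$$
By Jensen's inequality, the Hellinger affinity satisfies
$$\operatorname{Aff}(\pi,R)=\int\sqrt{d\pi\,dR}=E_\pi[w^{-1/2}]\ge V(R)^{-1/2}.\tag{2}$$
Affinity is multiplicative over product measures and does not decrease on passing to marginals. The total variation distance $\delta$ between two distributions satisfies $\delta^2\le1-\operatorname{Aff}^2\le-2\log\operatorname{Aff}$.

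## 3. I.I.D. SUM THRESHOLD CROSSING

### 3.1 The m-Dependent Simulation Problem

Let $X_1,\dots,X_n$ be i.i.d. random variables or vectors with distribution $p$. Put
$$Y_k=g(X_k)-\gamma,\qquad S_n=\sum_{k=1}^nY_k,\qquad P_n=\mathcal P(S_n\in\mathcal C).$$
The *threshold problem* has real $g$ and $\mathcal C=[0,\infty)$. To avoid repetition in Section 4, we allow $g$ to take values in $\mathbf R^d$. With $\Lambda(\alpha)=\log E\exp(\alpha\cdot g(X_1))$, we assume throughout:

(i) $\Lambda$ is finite near a point $\alpha$ with $\nabla\Lambda(\alpha)=\gamma$, and $\Sigma=\nabla^2\Lambda(\alpha)$ is nonsingular.

(ii) $\mathcal C$ is a closed convex cone with nonempty interior, and $\alpha\cdot s>0$ for all nonzero $s\in\mathcal C$.

For the threshold problem, (ii) says that $\gamma>E\,g(X_1)$, and we write $\Sigma=\sigma^2$.

The twisted distribution is $q(dx)=\exp(\alpha\cdot g(x)-\Lambda(\alpha))\,p(dx)$, and $Q$ denotes its $n$-fold product. Under $Q$ the $Y_k$ are centered, have covariance $\Sigma$, and have an exponential moment. Let
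$$\varphi(\theta)=E_Q\exp(i\theta\cdot Y_1).$$
The summands are *nonlattice* if $|\varphi(\theta)|<1$ for all $\theta\ne0$. We assume this when $d\ge2$. When $d=1$ we also allow the lattice case, in which $S_n\in s_n+h\mathbf Z$, where $h$ is the maximal span and $0\le s_n<h$.

**Definition:** A distribution $R$ is *$m$-dependent* if $(X_k)_{k\le t}$ and $(X_k)_{k>t+m}$ are independent under $R$ for every $t$. Let $V_n(m)$ be the infimum of $V(R)$ over all such $R$.

Under such an $R$, intervals separated by gaps of at least $m$ indices are mutually independent. For $m\ge1$ we write $N=\lfloor n/m\rfloor$. The letters $c,C$ denote positive constants that do not depend on $n$, $m$ or $R$.

### 3.2 Large Deviations and the Uniqueness of Twisting

The change of measure from $p$ to $q$ gives
$$\frac{d\pi}{dQ}=\frac{e^{-\alpha\cdot S_n}1_{\mathcal C}(S_n)}{z_n},\qquad z_n=E_Q[e^{-\alpha\cdot S_n}1_{\mathcal C}(S_n)].\tag{3}$$
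Put $\kappa_n=(2\pi n)^{d/2}(\det\Sigma)^{1/2}$. The local limit theorem states that, uniformly in $x$,
$$\kappa_n\,Q(S_n\in x+[0,h)^d)=h^d\exp(-x\cdot\Sigma^{-1}x/2n)+o(1).\tag{4}$$
It holds for every $h>0$ in the nonlattice case (Stone 1965), and for the span $h$ in the lattice case (Gnedenko and Kolmogorov 1954). Consequently $z_n\asymp n^{-d/2}$ and
$$\frac{d\pi}{dQ}=(1+o(1))\,\kappa_n\,\omega(S_n),\tag{5}$$
with a nonrandom $o(1)$. Here $\omega(s)$ is the probability density proportional to $e^{-\alpha\cdot s}1_{\mathcal C}(s)$. In the lattice case it is normalized instead by $h\sum_j\omega(s_n+jh)=1$.

Thus $S_n$ is tight under $\pi$, and in the nonlattice case it converges in distribution to $\omega$. For the threshold problem $V(Q)\asymp\sqrt n$, and $V(Q)\sim\kappa_n\alpha/2$ in the nonlattice case.

A subscript $I$ will denote the marginal on an index set $I$. Suppose $I$ omits at least $n'\ge1$ indices. By (4), the sum of the omitted $Y_k$ falls in any unit cube with $Q$-probability at most $Cn'^{-d/2}$. Integrating these variables out of (3) gives
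$$\pi_I\le C(n/n')^{d/2}\,Q_I.\tag{6}$$

Now let $R$ be $m$-dependent, and let $\delta(I)$ be the total variation distance between $R_I$ and $Q_I$. Take intervals $I_1,I_2,\dots$ separated by gaps of at least $m$ indices. Let $I$ be their union, and suppose $\pi_I\le DQ_I$. By (2),
$$\prod_j\operatorname{Aff}(R_{I_j},Q_{I_j})=\operatorname{Aff}(R_I,Q_I)\ge D^{-1/2}\operatorname{Aff}(R_I,\pi_I)\ge(DV(R))^{-1/2}.$$
Hence
$$\sum_j\delta(I_j)^2\le\log(DV(R)).\tag{7}$$
By (3) we may always take $D=1/z_n$. The intervals of length $\ell$ split into at most $\ell+m$ separated families, and summing (7) over these families proves our first result.

**Theorem 1:** For the threshold problem under (i) and (ii), every $m$-dependent $R$ and every $1\le\ell\le n$ satisfy
$$V(R)\ge z_n\exp\Big(\frac1{\ell+m}\sum_{t=0}^{n-\ell}\delta(\{t+1,\dots,t+\ell\})^2\Big).$$
In particular, the i.i.d. twisted process is the only asymptotically efficient stationary finitely dependent process.

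Indeed, any other such process has $\delta(\{1,\dots,\ell\})>0$ for some $\ell$, so that $V(R)$ grows exponentially.

### 3.3 The Distribution of the Simulated Sum

By (7), a good scheme resembles $Q$ on most short intervals. This need not make its *sum* resemble that of $Q$ on a fine scale. We now find the frequencies at which the two sums must agree.

Let $Z_1,\dots,Z_N$ be 1-dependent complex variables of modulus one, and suppose that $f=E[Z_1\cdots Z_N]\ne0$. Define
$$\mathcal G_j=\sigma(Z_{j+1},\dots,Z_N),\qquad W_{ij}=Z_{i+1}\cdots Z_j,\qquad u_j=\|E[W_{0j}\mid\mathcal G_j]\|_2.$$
For $i<j$, the variable $E[W_{0j}\mid\mathcal G_j]$ is the orthogonal projection of $E[W_{0i}\mid\mathcal G_i]W_{ij}$ onto $L^2(\mathcal G_j)$. Hence $1=u_0\ge\dots\ge u_N=|f|$, and the unit vectors $U_j=E[W_{0j}\mid\mathcal G_j]/u_j$ satisfy
$$\|U_iW_{ij}-U_j\|_2^2=2(1-u_j/u_i)\le2\log(u_i/u_j).\tag{8}$$

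Fix $s$ with $0\le s\le N-4$, and put $e_s=(2\log(u_s/u_{s+4}))^{1/2}$. Let $s\le i<j\le s+3$. We use 1-dependence twice.

First, $W_{0i}$ is independent of $\mathcal G_j$, so $E[U_i\mid\mathcal G_j]=EU_i$. It follows that $E[\overline{U_i}U_j]=\overline{EU_i}\,EU_j$. By (8),
$$\big|E[|U_i|^2W_{ij}]-\overline{EU_i}\,EU_j\big|\le e_s.$$
Second, $W_{ij}$ is independent of $\mathcal G_{s+4}$, so $E[|U_{s+4}|^2W_{ij}]=EW_{ij}$. By (8) we have $\big\||U_i|-|U_{s+4}|\big\|_2\le e_s$, and therefore $\big\||U_i|^2-|U_{s+4}|^2\big\|_1\le2e_s$.

With $x_i=|EU_i|$, these estimates give
$$\big||EW_{ij}|-x_ix_j\big|\le3e_s.\tag{9}$$
The pairs $(x_sx_{s+1},\,x_{s+2}x_{s+3})$ and $(x_sx_{s+2},\,x_{s+1}x_{s+3})$ have the same product. So the minimum of the first pair is at most the maximum of the second. By (9), the quantity
$$\Gamma_s=\min\big(|EZ_{s+1}|,|EZ_{s+3}|\big)-\max\big(|E[Z_{s+1}Z_{s+2}]|,|E[Z_{s+2}Z_{s+3}]|\big)$$
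is at most $6e_s$. The sum of $e_s^2$ over $s=0,4,8,\dots$ telescopes to at most $2\log(1/|f|)$. This proves the following inequality, which is trivial when $f=0$.

**Lemma 1:** If $Z_1,\dots,Z_N$ are 1-dependent and have modulus one, then
$$|E[Z_1\cdots Z_N]|\le\exp\Big(-\frac1{72}\sum_s(\Gamma_s^+)^2\Big),$$
where $s$ runs over the multiples of 4 in $[0,N-4]$.

We apply this to $m$-dependent distributions $R=R_n$ with $N\to\infty$ and $V(R)\le N^d$. Cut the indices into $N$ consecutive blocks of length $m$, attaching any remainder to the last block. Let $\delta_j$ be the distance $\delta(I)$ for the union $I$ of blocks $j$ and $j+1$. Applying (6) and (7) to each residue class of $j$ modulo 3 gives
$$\sum_j\delta_j^2\le C\log N.\tag{10}$$

No moments are assumed under $R$, so we truncate. Let $\xi_j$ be the sum of the $Y_k$ over block $j$, and put
$$\tilde\xi_j=\xi_j\,1\{|\xi_j|\le\sqrt m\log^2N\},\qquad\tilde S_n=\sum_j\tilde\xi_j,\qquad\mu_n=E_R\tilde S_n.$$
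The $\tilde\xi_j$ are 1-dependent under $R$. Since $E_Q\exp(c|\xi_j|/\sqrt m)\le C$, we have $Q(\tilde\xi_j\ne\xi_j)\le Ce^{-c\log^2N}$. By (6), $\pi(\tilde S_n\ne S_n)\to0$.

Fix $0<\epsilon<1$ and a compact set $\mathcal K$ on which $|\varphi|<1$ except at the origin. Then $|\varphi(\theta)|\le e^{-c|\theta|^2}$ on $\mathcal K$. We estimate $E_R\exp(i\theta\cdot\tilde S_n)$ on
$$\Omega_n=\{\theta\in\mathcal K:\ |\varphi(\theta)|^{2m}\ge N^{\epsilon-1}\}.$$

*Low frequencies.* Suppose $|\theta|\sqrt m\le\log^{-7}N$. The variables $\theta\cdot\tilde\xi_j$ are bounded by $a=|\theta|\sqrt m\log^2N=o(1)$. The variance of their sum involves only single blocks and adjacent pairs. By (10), it differs from its value under $Q$ by at most
$$Ca^2\sum_j\delta_j\le Ca^2\sqrt{N\log N}=o(n|\theta|^2).$$
Its value under $Q$ is $n\,\theta\cdot\Sigma\theta+o(n|\theta|^2)$.

For a sum of $N$ real 1-dependent variables bounded by $a$, the $k$th cumulant has modulus at most $6^{k-1}k^{k-2}Na^k$. This is the dependency graph bound of Féray, Méliot and Nikeghbali (2016, Chapter 9) for maximal degree two. So the cumulant series converges, and its terms of order three and higher total $O(Na^3)=O(n|\theta|^2/\log N)$. Uniformly in this range,
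$$E_R\exp(i\theta\cdot\tilde S_n)=\exp\big(i\theta\cdot\mu_n-\tfrac n2\,\theta\cdot\Sigma\theta+o(n|\theta|^2)\big).\tag{11}$$

*High frequencies.* On the rest of $\Omega_n$, the number $x=|\varphi(\theta)|^m$ lies between $N^{(\epsilon-1)/2}$ and $\exp(-c\log^{-14}N)$. Hence $x-x^2\ge\frac12N^{(\epsilon-1)/2}$ for large $N$. For $Z_j=\exp(i\theta\cdot\tilde\xi_j)$, comparison with $Q$ gives
$$\Gamma_s\ge x-x^2-4(\delta_{s+1}+\delta_{s+2})-C/N.$$
By (10) and the triangle inequality in $\ell^2$,
$$\Big(\sum_s(\Gamma_s^+)^2\Big)^{1/2}\ge cN^{\epsilon/2}-C\sqrt{\log N}.$$
Lemma 1 now gives $|E_R\exp(i\theta\cdot\tilde S_n)|\le\exp(-cN^\epsilon)$. The Gaussian function $\exp(-n\,\theta\cdot\Sigma\theta/2)$ obeys the same bound here.

The volume of $\Omega_n$ satisfies $\kappa_n|\Omega_n|\le C(N\log N)^{d/2}$, so the high frequencies contribute $o(1/\kappa_n)$ to the integral below. For the low frequencies we use (11), rescale $\theta$ by $\sqrt n$, and apply dominated convergence. The outcome is as follows.

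**Lemma 2:** Let $R=R_n$ be $m$-dependent, with $N\to\infty$ and $V(R)\le N^d$. Then $\pi(\tilde S_n\ne S_n)\to0$, and for all $\epsilon$ and $\mathcal K$ as above,
$$\kappa_n\int_{\Omega_n}\big|E_R\,e^{i\theta\cdot\tilde S_n}-e^{i\theta\cdot\mu_n-n\theta\cdot\Sigma\theta/2}\big|\,d\theta\to0.$$

### 3.4 Construction of Simulation Distributions

Lemma 2 says that a scheme cannot shape the sum at frequencies where $|\varphi|^{2m}$ is well above $1/N$. We now show that it can do so where $|\varphi|^{2m}$ is well below $1/N$.

Let $m\to\infty$ and $N\to\infty$. Fix $\epsilon>0$ and an integer $r\ge2$, and put $b=\lfloor m/(r+1)\rfloor$. Let $\psi=\psi_n$ be a real trigonometric polynomial with constant term 1 that is positive at all possible values of $S_n$. Suppose its frequencies lie in a finite symmetric set $\Theta=\Theta_n$ containing 0, and that for large $n$
$$\max_{\theta\in\Theta}\sum_{\theta'\in\Theta\setminus\{\theta\}}|\varphi(\theta-\theta')|^b\le\frac12,\qquad\sum_{\theta\in\Theta\setminus\{0\}}|\varphi(\theta)|^b\le N^{-(1+\epsilon)/2r}.\tag{12}$$
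Put $\beta=2N^{-(1+\epsilon)/2r}$, and take $n$ large enough that $\beta\le1/4$.

*Splitting.* We first find a real function $k_0$ with $|k_0-1|\le\beta$ and
$$E_Q[k_0(S_b)e^{i\theta\cdot S_b}]=1\{\theta=0\},\qquad\theta\in\Theta.\tag{13}$$
For $k_0(s)=\sum_{\theta\in\Theta}v_\theta e^{-i\theta\cdot s}$, these equations read $Gv=\mathbf e_0$, where $G_{\theta\theta'}=\varphi(\theta-\theta')^b$ and $\mathbf e_0$ is the unit vector at 0. By (12), $G^{-1}$ exists and has norm at most 2 on $\ell^1$. Thus
$$\|v-\mathbf e_0\|_1\le2\|G\mathbf e_0-\mathbf e_0\|_1\le\beta.$$
Taking the real part of $k_0$ preserves (13), because $\Theta$ is symmetric.

Define $k_1$ by $(1-\beta)k_0+\beta k_1=1$. Then $0<k_1\le2$, and both $k_0(S_b)$ and $k_1(S_b)$ are probability densities with respect to $q^{\otimes b}$. By (13),
$$E_Q[k_0(S_b)\,\psi(x+S_b)]=1\qquad\text{for all }x.\tag{14}$$

*The distribution.* Cut the last $Jb$ indices into $J=\lfloor n/b\rfloor$ *cells* of length $b$. Draw any leading coordinates independently from $q$. Let $B_1,B_2,\dots$ be independent Bernoulli$(\beta)$ marks, with $B_j=0$ for $j\le0$. Cell $j$ has *type 1* if
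$$j<J,\qquad B_j=1,\qquad\text{and}\qquad B_{j-r+1},\dots,B_{j-1}\text{ are not all }1.$$
Otherwise it has *type 0*. Any $r$ consecutive cells then include one of type 0.

Given the marks, draw the cells independently, using the density $k_i$ for a cell of type $i$. Let $R_0$ be the resulting distribution of $(X_1,\dots,X_n)$, let $H=dR_0/dQ$, and define
$$dR=\psi(S_n)\,H\,dQ.\tag{15}$$
By (14), applied to the last cell, $R$ is a probability distribution. To sample it, one multiplies the density of that cell by $\psi(S_n)$.

*Range of dependence.* Let $F_1$ and $F_2$ be bounded functions of the coordinates before and after a gap of $m$ indices. The gap contains $r$ consecutive cells. Condition on the marks, choose one of these cells of type 0, and integrate it out using (14). This gives $E_R[F_1F_2]=E_{R_0}[F_1F_2]$.

The type of cell $j$ depends only on $B_{j-r+1},\dots,B_j$. The two sides of the gap therefore use disjoint sets of marks and are independent under $R_0$. Hence $R$ is $m$-dependent.

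*The factor $H$ is negligible.* Write $H=H_1\cdots H_J$, where $H_j$ is the conditional density under $R_0$ of cell $j$ given the earlier cells. Then $H_J=k_0\ge1-\beta$. For $j<J$,
$$H_j=1+\zeta_j(k_0-1),$$
where $\zeta_j$ is the conditional probability, given the earlier cells, that $B_{j-r+1}=\dots=B_{j-1}=1$.

We have $\zeta_j=0$ for $j<r$. For $j\ge r$, condition also on the marks up to $B_{j-r}$, and compare the event that the next $r-1$ marks are all 1 with the event that they are all 0. The prior odds are $(\beta/(1-\beta))^{r-1}$, and the likelihood ratio is at most $(2/(1-\beta))^{r-1}$. So $\zeta_j\le(4\beta)^{r-1}$. With $\tau=(4\beta)^r$ we obtain
$$|H_j-1|\le\tau\quad(j<J),\qquad J\tau^2\le CN^{-\epsilon}.$$

Let $t_n=\log^2N$. Under $Q$, each $H_j$ has conditional mean 1 given the earlier cells. For $j<J$, the conditional mean of $H_j^{-t_n}$ is therefore at most $1+Ct_n^2\tau^2$. Using (6) with the last cell omitted,
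$$E_\pi H^{-t_n}\le(1-\beta)^{-t_n}\,CN^{d/2}\,(1+Ct_n^2\tau^2)^J\le CN^{d/2}.$$
By Jensen's inequality, for every fixed $t>0$,
$$E_\pi\max(1,H^{-t})\le(1+CN^{d/2})^{t/t_n}\to1.\tag{16}$$
By (5) and (15), $w=(1+o(1))\kappa_n\,\omega(S_n)/(\psi(S_n)H)$. Together with (16), this proves the following.

**Lemma 3:** If $m\to\infty$, $N\to\infty$ and (12) holds, then (15) is $m$-dependent and
$$V(R)\le\kappa_n\Big\{E_\pi\Big[\frac{\omega(S_n)}{\psi(S_n)}\Big]+o(1)\sup\frac\omega\psi\Big\},$$
where the supremum is over the possible values of $S_n$.

### 3.5 The Asymptotics of the m-Dependent Simulation Problem

We begin with **long ranges**: $m/\log n\to\infty$ and $m/n\to0$. A linear change of $g$, $\gamma$ and $\mathcal C$ leaves $V_n(m)$ unchanged, so for this case we take $\Sigma$ to be the identity. Let $b_d=\pi^{d/2}/\Gamma(1+d/2)$ be the volume of the unit ball, and put
$$V^*=b_d\Big(\frac{N\log N}{8\pi}\Big)^{d/2}.$$
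Fix $0<\epsilon<1/2$.

*Lower bound.* Since $V^*=o(N^d)$, we need only consider $R$ with $V(R)\le N^d$. Let $\mathcal B$ be the ball $\{\theta:4m|\theta|^2\le(1-2\epsilon)\log N\}$, which shrinks to the origin. On $2\mathcal B$ we have $|\varphi(\theta)|^{2m}=\exp(-(1+o(1))m|\theta|^2)$. So $2\mathcal B\subset\Omega_n$ for large $n$, with $\mathcal K$ a small fixed ball.

Let $F(s)=|\mathcal B|^{-1}\int_{\mathcal B}e^{i\theta\cdot s}d\theta$. This function is real, is bounded by 1, and tends to 1 locally uniformly. By tightness, $E_\pi F(\tilde S_n)\to1$. Also $F^2$ is the characteristic function of a density supported in $2\mathcal B$ and bounded by $1/|\mathcal B|$. Lemma 2 therefore gives
$$E_R[F(\tilde S_n)^2]\le\frac{(2\pi)^d+o(1)}{\kappa_n|\mathcal B|}.$$
By (1),
$$V_n(m)\ge(1-o(1))\,(1-2\epsilon)^{d/2}\,V^*.\tag{17}$$

*Upper bound, nonlattice case.* Let $K_T$ be the product Fejér kernel on $\mathbf R^d$, a probability density with Fourier transform supported in $[-T,T]^d$. Put $\omega_T=\omega*K_T>0$. For $s\in\mathcal C$ and $T\ge1$,
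$$\omega_T(s)\ge\omega(s)\int_{\mathcal C}K_T(y)e^{-\alpha\cdot y}dy\ge c\,\omega(s),$$
with $c$ independent of $T$. By dominated convergence, $\int\omega^2/\omega_T\to1$ as $T\to\infty$.

Let $\chi$ be a probability measure on $\mathbf R^d/\mathbf Z^d$ with
$$\chi(\{0\})\ge a>0,\qquad\hat\chi(j)=0\quad\text{for }j\in\mathbf Z^d,\ 0<|j|<M.\tag{18}$$
For $d=1$ we simply take the point mass at 0, with $a=M=1$. Define
$$\theta_n=\sqrt{\frac{(1+3\epsilon)\log N}m},\qquad\Delta=\frac{2\pi M}{\theta_n},\qquad\psi(s)=\Delta^d\int\sum_{j\in\mathbf Z^d}\omega_T(s-\Delta(j+y))\,\chi(dy).$$
Then $\psi\ge a\Delta^d\omega_T$. The Fourier coefficient of $\psi$ at frequency $j\theta_n/M$ is $\hat\omega_T(j\theta_n/M)\hat\chi(j)$. So $\psi$ is a trigonometric polynomial with constant term 1, and its other frequencies are points $j\theta_n/M\in[-T,T]^d$ with $|j|\ge M$.

To check (12), take $r\ge1/\epsilon$ and put $y_n=b\theta_n^2\sim(1+3\epsilon)(\log N)/(r+1)$. Whenever $j\theta_n/M\in[-2T,2T]^d$,
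$$|\varphi(j\theta_n/M)|^b\le\exp(-cy_n|j|^2),$$
where $c$ depends on $T$ and $M$. Since $y_n\to\infty$, the first sum in (12) tends to zero.

In the second sum, the terms with $|j|$ above a large constant total at most $e^{-y_n/2}$. Each of the finitely many other terms equals $\exp(-(1+o(1))y_n|j|^2/2M^2)$, because $\theta_n\to0$. The second sum is thus at most $\exp(-(1-o(1))y_n/2)$. This suffices, since $(1+3\epsilon)/(r+1)>(1+\epsilon)/r$.

Lemma 3 now gives
$$V_n(m)\le(1+o(1))\frac{\kappa_n}{a\Delta^d}\int\frac{\omega^2}{\omega_T}=(1+o(1))\,\frac{2^d(1+3\epsilon)^{d/2}}{a\,b_dM^d}\,V^*\int\frac{\omega^2}{\omega_T}.\tag{19}$$
For $d=1$ we have $2^d/(ab_dM^d)=1$. Letting $T\to\infty$ and $\epsilon\to0$ matches (17).

*Upper bound, lattice case.* Take an odd multiple $\Delta$ of $h$ with $\Delta\sim2\pi/\theta_n$. Let $\psi$ be the trigonometric polynomial with frequencies $2\pi j/\Delta\in(-\pi/h,\pi/h)$ that equals $\Delta\sum_j\omega(s+j\Delta)$ on $s_n+h\mathbf Z$. Its constant term is 1. On this lattice it is positive and $\omega/\psi\le1/\Delta$.

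The check of (12) is unchanged, because $|\varphi|$ has period $2\pi/h$ and is at most $e^{-c\theta^2}$ on $[-\pi/h,\pi/h]$. Lemma 3 gives $V_n(m)\le(1+o(1))\kappa_n/\Delta$, which again matches (17) as $\epsilon\to0$.

*Other values of $m$.* For $d=1$ we have shown that $V_n(m)\sim V^*$ along every sequence of long ranges. So there is a $C_0$ such that $V_n(m)\asymp V^*$ for $C_0\log n\le m\le n/C_0$. The remaining orders follow because $V_n(m)$ is nonincreasing in $m$ and $1\le V_n(m)\le V(Q)\le C\sqrt n$. This completes the proof of our main result.

**Theorem 2:** Consider the threshold problem under (i) and (ii), lattice or not. If $m/\log n\to\infty$ and $m/n\to0$, then
$$V_n(m)\sim\sqrt{\frac n{2\pi m}\log\frac nm}.$$
Moreover, uniformly for $1\le m\le n/2$,
$$V_n(m)\asymp\min\Big\{\sqrt n,\ \sqrt{\frac nm\log\frac nm}\Big\}.$$

We turn to **short ranges**. Consider the nonlattice threshold problem, with $m\ge1$ and $m/\log n\to\lambda\in[0,\infty)$. Here $\omega(s)=\alpha e^{-\alpha s}$ for $s\ge0$. For $0\le\rho<1$, define
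$$A(\rho)=\inf_\psi\int_0^\infty\frac{\omega(s)^2}{\psi(s)}\,ds.\tag{20}$$
The infimum is over real trigonometric polynomials with $\inf\psi>0$ and constant term 1, whose other frequencies $\theta\in\mathbf R$ satisfy $|\varphi(\theta)|\le\rho$. The function $A$ is nonincreasing.

If no frequency qualifies, then $A(\rho)=\alpha/2$. If some $\theta$ qualifies, then $\psi=1+\eta\cos\theta s$ with small $\eta>0$ shows that $A(\rho)<\alpha/2$, because $\int_0^\infty e^{-2\alpha s}\cos\theta s\,ds>0$.

From now on put $\rho=e^{-1/(2\lambda)}$, with $\rho=0$ if $\lambda=0$.

*Upper bound.* Let $\psi$ be admissible for $A(0)$. Integrating any one coordinate out of $\psi(S_n)\,dQ$ removes the factor $\psi$. So this is a probability distribution under which any $n-1$ coordinates are independent, and in particular it is 1-dependent. By (5), its value of $V/\kappa_n$ tends to $\int\omega^2/\psi$. Hence $\limsup V_n(m)/\kappa_n\le A(0)$.

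If $\lambda>0$, let $\psi$ be admissible for $A(\rho')$, where $0<\rho'<\rho$. The first sum in (12) tends to zero because $b\to\infty$. The second is $O(\rho'^{\,b})=N^{\lambda\log\rho'/(r+1)+o(1)}$, and $\lambda\log\rho'<-1/2$. So (12) holds for small $\epsilon$ and large $r$. Lemma 3 gives $\limsup V_n(m)/\kappa_n\le A(\rho-)$.

*Lower bound.* Take $m$-dependent $R_n$ with $V(R_n)/\kappa_n\to v<\infty$ along a subsequence. Lemma 2 applies to them. Let $\nu_n$ be $\kappa_n$ times the distribution of $\tilde S_n$ under $R_n$.

Call a continuous $f$ a *test function* if $f(s)=O(s^{-2})$ at infinity and its Fourier transform is supported in a compact subset of $\{|\varphi|>\rho\}$. Every such compact set lies in $\Omega_n$ for large $n$, with suitable $\epsilon$ and $\mathcal K$. Fourier inversion and Lemma 2 give
$$\int f\,d\nu_n=e^{-\mu_n^2/(2n\sigma^2)}\int f\,ds+o(1).$$
Applied to the translates of one Fejér kernel with narrow spectrum, Lemma 2 also gives $\nu_n([x,x+1])\le C$ uniformly in $x$.

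Pass to a further subsequence along which $\nu_n$ converges vaguely and $e^{-\mu_n^2/(2n\sigma^2)}\to l\le1$. Let $\nu$ be the vague limit plus $(1-l)\,ds$. Then $\nu$ has uniformly bounded mass on unit intervals, and
$$\int f\,d\nu=\int f\,ds\qquad\text{for every test function }f.\tag{21}$$

By (1), $(\int F\omega\,ds)^2\le v\int F^2d\nu$ for continuous $F$ of compact support. By density, this holds for all $F\in L^2(\nu+ds)$. Let $\nu'$ be the density of the absolutely continuous part of $\nu$, and fix $\eta>0$. Choose $F=\omega/(\nu'+\eta)$, reset to zero on a Lebesgue null set carrying the singular part. We obtain
$$\int\frac{\omega^2}{\nu'+\eta}\,ds\le v.\tag{22}$$

It remains to replace $\nu$ by a trigonometric polynomial. For large $\Delta$, let $u_\Delta(s)=\big(\sin(\pi s/\Delta)/(\pi s/\Delta)\big)^2$.

If $\lambda=0$, put $\psi=K_T*\nu$. By (21), the bounded function $\psi-1$ has spectrum in $\{\varphi=0\}\cap[-T,T]$. This set is finite because $\varphi$ is analytic. Hence $\psi$ is a trigonometric polynomial with constant term 1, and its other frequencies are zeros of $\varphi$.

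If $\lambda>0$, put $\psi(s)=\sum_j\big(K_T*(u_\Delta\nu)\big)(s+j\Delta)$. Its coefficient at $\theta=2\pi j/\Delta$ is
$$\Delta^{-1}\hat K_T(\theta)\int e^{-i\theta s}u_\Delta(s)\,\nu(ds).$$
The transform $\hat u_\Delta$ equals $\Delta$ at 0 and vanishes outside $(-2\pi/\Delta,2\pi/\Delta)$. Also $|\varphi'|\le\sigma$. By (21), the constant term of $\psi$ is 1, and every other coefficient vanishes unless $|\theta|\le T$ and $|\varphi(\theta)|\le\rho+2\pi\sigma/\Delta$.

In both cases $\psi\ge K_T*(u_\Delta\nu')$, which converges in $L^1$ to $u_\Delta\nu'$ as $T\to\infty$. Letting $T\to\infty$ and then $\Delta\to\infty$, we get $\limsup\int\omega^2/(\psi+\eta)\le v$ from (22). Insert $(\psi+\eta)/(1+\eta)$ in (20) and let $\eta\to0$. This yields $v\ge A(0)$ if $\lambda=0$, and $v\ge A(\rho+)$ if $\lambda>0$. We have proved the following.

**Theorem 3:** Consider the nonlattice threshold problem under (i) and (ii).

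(a) If $1\le m=o(\log n)$, then $V_n(m)\sim A(0)\,\sigma\sqrt{2\pi n}$. In particular, $V_n(m)\sim V(Q)$ if and only if $\varphi$ has no real zero.

(b) If $m/\log n\to\lambda\in(0,\infty)$ and $\rho=e^{-1/(2\lambda)}$, then all limit points of $V_n(m)/(\sigma\sqrt{2\pi n})$ lie in $[A(\rho+),A(\rho-)]$. The limit is therefore $A(\rho)$ for all but countably many $\lambda$.

These constants are positive by Theorem 2.

### 3.6 A Numerical Example

Sadowsky and Bucklew illustrate their theorem with the density $p(x)=\frac12e^{-|x+1|}$, the limiter $g(x)=\max(-1,\min(x,1))$, and $\gamma=0$. Here $\alpha=1$. Under $q$, the variable $g(X)$ has mass $1/4$ at each of $\pm1$ and density $1/4$ between them. Thus $\sigma^2=2/3$ and
$$\varphi(\theta)=\frac12\Big(\cos\theta+\frac{\sin\theta}\theta\Big).$$
This vanishes at $\theta_0\approx2.0288$, so by Theorem 3 twisting is not optimal even for $m=1$.

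An explicit 1-dependent improvement is $\psi(S_n)\,dQ$ with $\psi(s)=1+0.6\cos(\theta_0s-\pi/4)$. The integral in (20) is then approximately $0.381$, against $0.5$ for twisting. Table 1 collects the resulting asymptotics. Its entries come from the formulas above, not from simulation.

**Table 1:** Leading term of the relative variance.

| Scheme | Relative variance |
|---|---|
| i.i.d. twisting | $1.02\sqrt n$ |
| 1-dependent scheme above | $0.78\sqrt n$ |
| optimum for $m\sim\log^2n$ | $0.40\sqrt{n/\log n}$ |
| optimum for $m\sim\sqrt n$ | $0.28\,n^{1/4}\sqrt{\log n}$ |
| optimum for $m\sim n/\log n$ | $0.40\sqrt{\log n\,\log\log n}$ |

For Gaussian or gamma summands, by contrast, $\varphi$ has no zero. No dependence of range $o(\log n)$ then improves even the leading constant of twisting.

## 4. GENERALIZATIONS

We now take $d\ge2$, with $m/\log n\to\infty$ and $m/n\to0$. Condition (ii) makes the vertex of the cone a strictly dominating point. An example is the simultaneous crossing of $d$ thresholds when all coordinates of $\alpha$ are positive. Twisting then costs order $n^{d/2}$.

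The bounds (17) and (19) were proved for every $d$. To make them meet, we need a measure $\chi$ in (18) whose atom is nearly $2^d/(b_dM^d)$.

We obtain it from the solution of Turán's problem for the ball (Gorbachev 2001; Kolountzakis and Révész 2003). This states that a continuous positive definite function $\Phi$ supported in a centered ball $\mathcal B\subset\mathbf R^d$ satisfies $\int\Phi\le2^{-d}|\mathcal B|\,\Phi(0)$.

Let $f(x)=\sum_{|j|<M}f_je^{2\pi ij\cdot x}$ be nonnegative, and put $u(x)=\prod_i(\sin(\pi x_i)/\pi x_i)^2$. The function
$$\Phi(y)=\int f(x)u(x)e^{-2\pi iy\cdot x}dx$$
is positive definite and is supported in the ball of radius $M+\sqrt d$. It has $\Phi(0)=f_0$ and $\int\Phi=f(0)$. Therefore
$$f_0-af(0)\ge0,\qquad\text{where }a=\frac{2^d}{b_d(M+\sqrt d)^d}.$$

So $f\mapsto f_0-af(0)$ is a positive linear functional on the real trigonometric polynomials with frequencies $|j|<M$. This subspace of $C(\mathbf R^d/\mathbf Z^d)$ contains the constants. By the Hahn–Banach and Riesz theorems, the functional is represented by a positive measure. Adding mass $a$ at 0 gives a probability measure $\chi$ satisfying (18).

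In (19) we now have $2^d/(ab_dM^d)=(1+\sqrt d/M)^d$. Letting $T\to\infty$, $M\to\infty$ and $\epsilon\to0$ proves that $V_n(m)\sim V^*$.

The variance criterion can also be replaced by other moments, as in Sadowsky (1993). For fixed $t>0$, put
$$V^{(t)}(R)=(E_Rw^{1+t})^{1/t}=(E_\pi w^t)^{1/t},$$
so that $V^{(1)}=V$. Jensen's inequality gives (2) with $V^{(t)}$ in place of $V$. Lemma 2 used $V$ only through (2), so it remains valid. In place of (1), Hölder's inequality gives, for $|F|\le1$,
$$(E_\pi F^2)^{1+1/t}\le V^{(t)}(R)\,E_R[F^2].$$
With the same $F$ as before, this yields (17).

For the upper bound, the distribution behind (19) has
$$w\le(1+o(1))\,\frac{\kappa_n}{a\Delta^d}\cdot\frac{\omega(S_n)}{\omega_T(S_n)}\cdot\frac1H.$$
The ratio $\omega/\omega_T$ is bounded, and (16) holds for every $t$. So (19) holds for $V^{(t)}$ with the integral replaced by $(\int\omega^{1+t}/\omega_T^t)^{1/t}$, which again tends to 1. In the lattice case we use $w\le(1+o(1))\kappa_n/(\Delta H)$ in the same way. This establishes the general form of Theorem 2.

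**Theorem 4:** Assume (i) and (ii), and assume that the summands are nonlattice if $d\ge2$. Fix $t>0$. If $m/\log n\to\infty$ and $m/n\to0$, then
$$\inf_{R\ m\text{-dependent}}V^{(t)}(R)\ \sim\ \frac1{\Gamma(1+d/2)}\Big(\frac n{8m}\log\frac nm\Big)^{d/2}.$$

## REFERENCES

Babai, L. (1987). Random oracles separate PSPACE from the polynomial-time hierarchy. *Information Processing Letters*, **26**, 51-53.

Blanchet, J. H., Leder, K. and Glynn, P. W. (2009). Efficient simulation of light-tailed sums: an old-folk song sung to a faster new tune. In *Monte Carlo and Quasi-Monte Carlo Methods 2008*, Springer, 227-248.

Bucklew, J. A., Ney, P. and Sadowsky, J. S. (1990). Monte Carlo simulation and large deviations theory for uniformly recurrent Markov chains. *Journal of Applied Probability*, **27**, 44-59.

Chan, H. P. and Lai, T. L. (2007). Efficient importance sampling for Monte Carlo evaluation of exceedance probabilities. *Annals of Applied Probability*, **17**, 440-473.

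Féray, V., Méliot, P.-L. and Nikeghbali, A. (2016). *Mod-φ Convergence: Normality Zones and Precise Deviations*. Springer.

Gnedenko, B. V. and Kolmogorov, A. N. (1954). *Limit Distributions for Sums of Independent Random Variables*. Addison-Wesley.

Gorbachev, D. V. (2001). An extremal problem for periodic functions with supports in the ball. *Mathematical Notes*, **69**, 313-319.

Guyader, A. and Touchette, H. (2020). Efficient large deviation estimation based on importance sampling. *Journal of Statistical Physics*, **181**, 551-586.

Kane, D. M., Ostuni, A. and Wu, K. (2024). Locality bounds for sampling Hamming slices. arXiv:2402.14278.

Kolountzakis, M. N. and Révész, Sz. Gy. (2003). On a problem of Turán about positive definite functions. *Proceedings of the American Mathematical Society*, **131**, 3423-3430.

Li, M., Reimann, H., Schorlepp, T. and Stadler, G. (2026). Beyond exponential tilting: sharp asymptotics and improved importance sampling for rare events. arXiv:2610.27434.

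Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **43**, 309-318.

Rhee, W. T. (1986). On the characteristic function of a sum of m-dependent random variables. *International Journal of Mathematics and Mathematical Sciences*, **9**, 397-404.

Sadowsky, J. S. (1993). On the optimality and stability of exponential twisting in Monte Carlo estimation. *IEEE Transactions on Information Theory*, **39**, 119-128.

Sadowsky, J. S. and Bucklew, J. A. (1989). Large deviations theory techniques in Monte Carlo simulation. In *Proceedings of the 1989 Winter Simulation Conference*.

Stone, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. *Annals of Mathematical Statistics*, **36**, 546-551.
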